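# VANISHING INERTIA CAN DESTROY THE CONVERGENCE OF THE PROXIMAL ALGORITHM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* In this paper, we compare the inertial proximal algorithm, with parameters $0\le\alpha_n\le\alpha<1$, and the proximal algorithm with the same step size. Whenever $\limsup\alpha_n^{1/n}>0$, we construct a Lipschitz pseudomonotone mapping on an infinite dimensional Hilbert space for which every proximal sequence converges strongly to the unique solution, while some inertial sequence with square-summable increments does not converge weakly. If $\alpha_n\ge\exp(-n^{1/4})$ infinitely often, all auxiliary problems of the example can be made uniquely solvable. For solvable unconstrained Lipschitz pseudomonotone problems the threshold is exact: if $\alpha_n^{1/n}\to0$, every inertial sequence is asymptotic to a proximal sequence. Further, for solvable monotone problems and $\alpha\le1/4$, the weak limits of the two algorithms from a common starting point differ by at most $7\sqrt\alpha$ times the initial distance to the solution set. The order $\sqrt\alpha$ is attained in $\mathbb R^3$.

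*Mathematics subject classification (2020):* 47H05, 47J20, 47J25, 49J40, 65K15.

*Key words and phrases:* variational inequality, inertial proximal iterative algorithm, pseudomonotone mapping, strong convergence, almost-orbit, lower bound.

## 1. Introduction

The proximal algorithm solves a variational inequality through a sequence of regularized auxiliary problems. For a maximal monotone operator with a zero it converges weakly [11], though not always strongly [7]; see also [4]. Alvarez and Attouch [1] added an inertial term $\alpha_n(u_n-u_{n-1})$ and obtained weak convergence under a summability condition.

Kazmi, Khaliq and Raouf [8] studied both algorithms for a generalized mixed set-valued variational inequality problem (in short, GMSVIP) under hypotheses of pseudomonotone type. Their Theorem 4.3 concerns strong convergence of the inertial algorithm in finite dimensions, under a square-summability condition on the increments. Its proof repeats the argument for $\alpha_n=0$, and they describe the inertial algorithm as reducing to the proximal algorithm when $\alpha_n\to0$. The natural improvement would be to replace finite dimensionality by the assumption that the proximal algorithm converges strongly for the problem at hand.

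Earlier work supports this when the inertia is summable. Alvarez and Peypouquet [2, Proposition 9 and Theorem 30] proved that if all orbits of an evolution system converge strongly, then so do its almost-orbits. For a maximal monotone operator, an inertial sequence with $\sum\alpha_n\|u_n-u_{n-1}\|<\infty$ is an almost-orbit of the proximal algorithm. For pseudomonotone problems, weak convergence of proximal and related methods is known under weak continuity assumptions [5, 12]. Recently, Brito, Lara and Yuan [6] gave conditions for weak convergence of proximal sequences with summable errors and arbitrary choices of auxiliary solutions. They also gave a nonconvergent proximal sequence in the plane, for a mapping which is not pseudomonotone. These results do not decide whether inertia can spoil a pseudomonotone problem on which the proximal algorithm always converges.

Motivated by this question, we show that it can, and we find exactly when. For solvable unconstrained Lipschitz pseudomonotone problems in Hilbert spaces, strong convergence always passes from the proximal algorithm to the inertial one if and only if $\alpha_n^{1/n}\to0$ (Theorems 3.1–3.3). Thus even $\alpha_n=2^{-n-1}$ can destroy weak convergence. As in [6, 8], any solution of an auxiliary problem may be chosen. For constant or polynomially decaying positive inertia, our example leaves no choice.

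Further, we consider solvable monotone problems with $\alpha_n\le\alpha\le1/4$, where both algorithms converge weakly. We prove that the worst distance between their limits, relative to the initial distance to the solution set, has order $\sqrt\alpha$ as $\alpha\to0$ (Theorems 4.1–4.2). To our knowledge, both sharp results are new.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $K\subset H$ be nonempty, closed and convex. Let $F,b:H\times H\to\mathbb R$ and $N:H\times H\to H$, and let $T_1,T_2,T_3$ be set-valued mappings of $H$. The GMSVIP of [8] asks for $u\in K$, $x\in T_1(u)$, $y\in T_2(u)$, $z\in T_3(u)$ such that
$$F(x,v)+\langle N(y,z),v-u\rangle+b(v,u)-b(u,u)\ge0,\quad\forall v\in K.\tag{2.1}$$
For $u\in K$, let $M(u)$ be the set of $a\in H$ for which (2.1) holds, for some such $x,y,z$, with right side $\langle a,v-u\rangle$. Put $M(u)=\emptyset$ for $u\notin K$. Then (2.1) reads $0\in M(u)$, and we denote its solution set by $S$.

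Throughout, $\rho>0$ and $0\le\alpha_n\le\alpha<1$. Iterative algorithms 4.1 and 4.2 of [8] take the following form. We omit their rule for selecting $x,y,z$, which is void for single-valued data and is not needed in Section 4.

**Iterative algorithm 2.1.** Given $u_{-1}=u_0$, choose $u_{n+1}$ such that
$$u_n+\alpha_nd_n\in u_{n+1}+\rho M(u_{n+1}),\qquad d_n:=u_n-u_{n-1}.$$

**Iterative algorithm 2.2.** Given $x_0$, choose $x_{n+1}$ such that $x_n\in x_{n+1}+\rho M(x_{n+1})$.

We call $\{u_n\}$ an *inertial sequence* and $\{x_n\}$ a *proximal sequence*.

**Some special cases**

(I) Let $K=H$, $T_1=I$, $N=0$, $b=0$ and $F(u,v)=\langle Tu,v-u\rangle$, where $T:H\to H$. Then $M=T$. This is the setting of Section 3.

(II) Let $F$ be monotone with respect to $T_1$ and let $N$ be mixed monotone with respect to $T_2,T_3$, in the sense of [8]. Let $b$ be skew-symmetric, that is, $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$. Adding two of the inequalities which define $M$ shows that $M$ is monotone. This case is covered by Section 4.

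DEFINITION 2.1. A mapping $T:H\to H$ is said to be *pseudomonotone* if $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$.

REMARK 2.1. Two conditions of $\theta$-pseudomonotonicity occur in [8]. In case (I), the one in Lemma 4.1 of [8], on which the convergence estimate rests, is Definition 2.1. The one in Theorem 4.1 of [8], used to solve the auxiliary problems, has $\theta=\rho^{-1}\langle v-u,w-v\rangle$ with arbitrary $u\in H$. For $v\ne w$ this takes every real value, so that condition amounts to monotonicity. Sections 3 and 4 treat the two conditions in turn.

LEMMA 2.1. *For all $v,w,w'\in H$,*
$$\|w'\|^2-\|w\|^2=2\langle w'-w,v\rangle+\|w'-v\|^2-\|w-v\|^2.$$

THEOREM 2.1. ([1]) *Let $M$ be maximal monotone with a zero. Every inertial sequence with $\sum\alpha_n\|d_n\|^2<\infty$ converges weakly to a zero of $M$. In particular, so does every proximal sequence.*

## 3. Pseudomonotone problems and results

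First, we show that superexponentially small inertia is harmless. The proof is the backward iteration familiar from shadowing arguments.

THEOREM 3.1. *Let $T:H\to H$ be Lipschitz and pseudomonotone with a zero, and let $\alpha_n^{1/n}\to0$. Then for every inertial sequence $\{u_n\}$ there is a proximal sequence $\{x_n\}$ with $\|u_n-x_n\|\to0$.*

*Proof.* Let $Tp=0$. Then $\langle Tu,u-p\rangle\ge0$ for all $u$, so
$$\|u_{n+1}-p\|\le\|u_n+\alpha_nd_n-p\|\le(1+2\alpha_n)\max_{k\le n}\|u_k-p\|.$$
Hence $\{u_n\}$ is bounded. Let $\Lambda\ge1$ be a Lipschitz constant of $B=I+\rho T$. Since $Bu_{n+1}=u_n+\alpha_nd_n$,
$$\|B^{n+1-m}u_{n+1}-B^{n-m}u_n\|\le\Lambda^{n}\alpha_n\|d_n\|,\qquad n\ge m.$$
The right side is summable. Thus $x_m=\lim_nB^{n-m}u_n$ exists, $Bx_{m+1}=x_m$, and $\|x_m-u_m\|\le\sum_{n\ge m}\Lambda^n\alpha_n\|d_n\|\to0$. This completes the proof.

Our main result is that no slower decay suffices.

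THEOREM 3.2. *Let $\limsup\alpha_n^{1/n}>0$. There is a Lipschitz pseudomonotone mapping $T$ on a separable infinite dimensional Hilbert space, whose only zero is $0$, such that*

(i) *$I+\rho T$ is onto, and every proximal sequence converges strongly to $0$;*

(ii) *some bounded inertial sequence satisfies $\sum\|u_{n+1}-u_n\|^2<\infty$, does not converge weakly, and does not have $0$ as a weak cluster point.*

*If $\alpha_n\ge\exp(-n^{1/4})$ for infinitely many $n$, the Lipschitz constant of $T$ can be made arbitrarily small. In particular, $I+\rho T$ can then be made bijective.*

We may assume $\rho=1$, since otherwise we divide $T$ by $\rho$. Let $\mu$ be Lebesgue measure on $[1,2]$ plus a unit mass at $1$. Let $H=L^2(\mu;\mathbb C)$, regarded as a real Hilbert space, and put $(Ax)(\omega)=i\omega x(\omega)$. Then
$$\langle Ax,x\rangle=0,\qquad\|x\|\le\|Ax\|\le2\|x\|,\qquad|x(1)|\le\|x\|.$$

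The mapping $T$ will be $A$ times a positive scalar function, which is a standard way to obtain pseudomonotonicity. As in the counterexamples of [4, 7], the nonconvergent orbit moves ever more slowly along a noncompact curve. The new difficulty is to prevent *every* proximal sequence from following it. We use the fact that an inertial step loses less modulus per unit angle than a proximal step.

Fix $L>0$ and a large integer $n_0$. Put $g_n=(n+n_0)^{-2/3}$ and define
$$u_{-1}=u_0\equiv1,\qquad(I+g_{n+1}A)u_{n+1}=u_n+\alpha_nd_n.\tag{3.1}$$
Also put $\tau_0=0$, $\tau_{n+1}=g_{n+1}+\alpha_n\tau_n$ and $t_n=\tau_1+\dots+\tau_n$.

LEMMA 3.1. *If $n_0$ is large enough, then $g_0\le L$ and the following hold, with positive constants depending only on $\alpha$.*

(a) *$0.9\le|u_n(\omega)|\le1.1$. For $n\ge1$, $g_n\le\tau_n\le Cg_n$ and $-d_n=\tau_nAu_n+O(g_n^2)$.*

(b) *$\|u_n-u_k\|\ge c_0\min\{1,|t_n-t_k|\}$ and $|g_n-g_k|\le\frac L2\|u_n-u_k\|$.*

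(c) *We can write $u_n(1)=\exp(r_n-i\phi_n)$ with real $r_n,\phi_n$, where $\phi_n-\phi_{n-1}=\tau_n+O(g_n^2)$ and $r_{n-1}-r_n=O(g_n^2)$. For $n\ge2$,*
$$\phi_n-\phi_{n-1}\ge\arctan g_n+c\,\alpha_{n-1}g_n,\qquad r_{n-1}-r_n\le\tfrac12\log(1+g_n^2).\tag{3.2}$$

*Proof.* Fix $\omega$ and put $p_n=u_{n-1}(\omega)/u_n(\omega)-1$. Then $p_0=0$ and
$$1+p_{n+1}=\frac{1+i\omega g_{n+1}}{1-\alpha_np_n}.\tag{3.3}$$
Let $\alpha'=(1+\alpha)/2$ and $C=3/(1-\alpha')$. Take $n_0$ so large that $\alpha g_n^2\le\alpha'g_{n+1}^2$ for all $n$, and $C^2g_0\le1$. Induction shows that $u_n(\omega)\neq0$, $|p_n|\le Cg_n$ and $\tau_n\le Cg_n$. Moreover,
$$p_{n+1}-i\omega\tau_{n+1}=\alpha_n(p_n-i\omega\tau_n)+\alpha_np_np_{n+1},$$
so a second induction gives $p_n=i\omega\tau_n+O(g_n^2)$. Hence, for $k<n$,
$$\frac{u_k(\omega)}{u_n(\omega)}=\exp\Big(i\omega(t_n-t_k)+O\Big(\sum_{k<j\le n}g_j^2\Big)\Big).$$

Both $\sum_{k<j\le n}g_j^2$ and $g_k-g_n$ are at most $\delta\min\{1,t_n-t_k\}$, where $\delta\to0$ as $n_0\to\infty$. Taking $k=0$ completes the proof of (a). The function $t\mapsto\int_1^2|e^{i\omega t}-1|^2d\omega$ is continuous and positive for $t>0$, has order $t^2$ at $0$, and tends to $2$ at infinity. This gives (b).

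For (c), take $\omega=1$ and $r_0=\phi_0=0$, and put $r_{n-1}-r_n+i(\phi_n-\phi_{n-1})=\log(1+p_n)$. The two expansions follow, and $\operatorname{Im}p_n\ge g_n/2$ for $n\ge1$.

We claim that $\operatorname{Re}p_n\le0$. If this holds for $n$, then $\zeta=1-\alpha_np_n$ has $\operatorname{Re}\zeta\ge1$ and $\operatorname{Im}\zeta\le0$. By (3.3),
$$\operatorname{Re}(1+p_{n+1})=\frac{\operatorname{Re}\zeta+g_{n+1}\operatorname{Im}\zeta}{|\zeta|^2}\le1,$$
which proves the claim. Thus $|\zeta|\ge1$, and $-\arg\zeta\ge c\,\alpha_ng_n$ for $n\ge1$. Taking logarithms in (3.3) gives (3.2). This completes the proof.

From now on, positive constants $c,C$ may depend on everything except the running indices, and $\asymp$ denotes two-sided bounds with such constants. Lemma 3.1 gives $\|d_n\|\asymp\phi_n-\phi_{n-1}\asymp g_n$. Hence, as $n\to\infty$,
$$\phi_n\asymp n^{1/3},\qquad g_k/g_n\to1\ \text{ uniformly for }|\phi_k-\phi_n|\le1.\tag{3.4}$$

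**Construction of $T$.** We choose $L$ and a set $\mathcal N$ of indices according to two cases.

*Case 1: $\alpha_n\ge\exp(-n^{1/4})$ infinitely often.* Let $L>0$ be arbitrary and let $\mathcal N=\emptyset$.

*Case 2: $\alpha_n<\exp(-n^{1/4})$ for all large $n$.* Fix $0<q<\limsup\alpha_n^{1/n}$, and put $\Lambda=5q^{-2}$ and $L=\Lambda+2$. With $u_n$ as in Lemma 3.1, put $\beta_n=\alpha_n\|d_n\|$. The sequence $\beta_n/q^n$ is unbounded, so it has arbitrarily large record values. Hence we can choose $\mathcal N=\{\nu_1<\nu_2<\cdots\}$, with $\nu_1$ as large as we wish and $\nu_{j+1}\ge3\nu_j$, such that
$$\beta_{\nu-1}\ge q^{\nu-1},\qquad\beta_{\nu-1-k}\le q^{-k}\beta_{\nu-1}\qquad(\nu\in\mathcal N,\ 0\le k<\nu).\tag{3.5}$$

In both cases, put $\eta_n=n^{-3/2}$ for $n\in\mathcal N$ and $\eta_n=0$ otherwise. By taking $\nu_1$ large, we ensure that $L\eta_n\le g_n/4$ and $4\eta_n\le\|u_n-u_k\|$ for all $k\ne n$. Modifying McShane's extension formula [10], define
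$$\chi_n(\varepsilon)=|\varepsilon-\eta_n|-\eta_n,\qquad G(x)=\inf_{n\ge0}\{g_n+L\chi_n(\|x-u_n\|)\},$$
$$\gamma(x)=\frac{\min\{G(x),L\}}{\max\{1,\|x\|/2\}},\qquad Tx=\gamma(x)Ax.$$
For $\varepsilon\ge0$ we have $|\chi_n(\varepsilon)|\le\varepsilon$ and
$$g_n+L\chi_n(\varepsilon)\ge g_n+L\varepsilon-2L\eta_n\ge g_n/2+L\varepsilon.\tag{3.6}$$

LEMMA 3.2. *The mapping $T$ is pseudomonotone and $6L$-Lipschitz, its only zero is $0$, and $I+T$ is onto. The sequence (3.1) has the properties in Theorem 3.2(ii).*

*Proof.* By Lemma 3.1(b), a ball of radius $c_0/4$ contains only finitely many $u_n$. So (3.6) shows that the infimum defining $G(x)$ is attained whenever $G(x)<Lc_0/4$. In particular, $G>0$ everywhere. Since $\langle Ax,y-x\rangle=\langle Ay,y-x\rangle$, the mapping $T$ is pseudomonotone, and it vanishes only at $0$.

The function $G$ is $L$-Lipschitz, and $T=\min\{G,L\}\,AP$, where $P$ is the projection onto the ball $\|x\|\le2$. Thus $T$ is $6L$-Lipschitz.

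Given $y\in H$, the continuous function $\lambda\mapsto\lambda-\gamma((I+\lambda A)^{-1}y)$ is negative at $0$ and nonnegative at $L$. At a zero $\lambda$ of it, $x=(I+\lambda A)^{-1}y$ solves $x+Tx=y$.

For $n\ne k$, the $n$th term in $G(u_k)$ is at least $g_n+\frac L2\|u_n-u_k\|\ge g_k$. The $k$th term equals $g_k$. Since $\|u_k\|<1.6$, we get $\gamma(u_k)=g_k$, so (3.1) is an inertial sequence. Its increments are square-summable. Finally, $|u_n(1)|\ge0.9$, while $\phi_n\to\infty$ with increments tending to $0$. So $u_n(1)$ does not converge and stays away from $0$. This completes the proof.

Before discussing the convergence of proximal sequences, we prove the following estimate. Write $k(\phi)=k$ for $\phi\in(\phi_{k-1},\phi_k]$.

LEMMA 3.3. *Suppose that a proximal sequence $\{x_m\}$ does not converge strongly to $0$, and put $\lambda_m=\gamma(x_m)$. For large $m$ there are indices $n(m)\to\infty$ such that*
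$$\varepsilon_m:=\|x_m-u_{n(m)}\|\to0,\qquad\lambda_m=g_{n(m)}+L\chi_{n(m)}(\varepsilon_m).$$
*Moreover, $x_m(1)=\exp(\hat r_m-i\hat\phi_m)$, where*
$$|\hat r_m-r_{n(m)}|+|\hat\phi_m-\phi_{n(m)}|\le C\varepsilon_m,\tag{3.7}$$
$$\psi_m:=\hat\phi_m-\hat\phi_{m-1}=\arctan\lambda_m,\qquad\hat r_{m-1}-\hat r_m=\tfrac12\log(1+\lambda_m^2).\tag{3.8}$$
*Finally, there are real numbers $D_m$ with $|D_m|\le C\varepsilon_m$ such that, for large $m$,*
$$D_{m-1}-D_m\ge\psi_m\big(c\,\varepsilon_m-C\eta_{n(m)}\big)+c\int_{\hat\phi_{m-1}}^{\hat\phi_m}\alpha_{k(\phi)-1}\,g_{k(\phi)}\,d\phi.\tag{3.9}$$

*Proof.* We have $x_{m-1}=(I+\lambda_mA)x_m$, so $\|x_{m-1}\|^2\ge(1+\lambda_m^2)\|x_m\|^2$. The norms decrease to a positive limit. Therefore $\lambda_m\to0$ and $G(x_m)\to0$. Let $n(m)$ attain the infimum in $G(x_m)$. By (3.6), $n(m)\to\infty$ and $\varepsilon_m\to0$. Hence $\|x_m\|\le2$ and $\lambda_m=G(x_m)$ for large $m$.

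Choose the logarithm of $x_m(1)$ which satisfies (3.7). Since $\|x_m-x_{m-1}\|\to0$, Lemma 3.1(b) gives $t_{n(m)}-t_{n(m-1)}\to0$, and hence $\psi_m\to0$. Now (3.8) follows from $x_{m-1}(1)=(1+i\lambda_m)x_m(1)$.

Put
$$s(\lambda)=\frac{\log(1+\lambda^2)}{2\arctan\lambda}.$$
For small $\lambda>0$ we have $s(\lambda)\asymp\lambda$ and $1/3\le s'(\lambda)\le1$. Let $R$ be the piecewise affine function with $R(\phi_k)=r_k$. It is Lipschitz, and (3.2) gives, for large $\phi$,
$$-R'(\phi)\le s(g_k)-c\,\alpha_{k-1}g_k,\qquad k=k(\phi).$$
Put $D_m=\hat r_m-R(\hat\phi_m)$. Then $|D_m|\le C\varepsilon_m$, and
$$D_{m-1}-D_m=\int_{\hat\phi_{m-1}}^{\hat\phi_m}\big(s(\lambda_m)+R'(\phi)\big)\,d\phi.$$

It remains to bound the integral of $s(\lambda_m)-s(g_{k(\phi)})$ from below. Write $n=n(m)$. By (3.6),
$$s(\lambda_m)-s(g_n)\ge L\varepsilon_m/3-2L\eta_n.$$
For $\phi>\phi_{n-1}$ we have $s(g_n)\ge s(g_{k(\phi)})$. The rest of the interval has length $O(\varepsilon_m)$, because (3.2), (3.7) and (3.8) give
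$$\hat\phi_{m-1}\ge\phi_n-C\varepsilon_m-\arctan g_n-L\varepsilon_m\ge\phi_{n-1}-(C+L)\varepsilon_m.$$
On that part, $s(g_{k(\phi)})-s(g_n)=o(g_n)$ by (3.4). Since $\psi_m\ge cg_n$, the resulting loss is $o(\psi_m\varepsilon_m)$. This proves (3.9) and completes the proof.

*Proof of Theorem 3.2.* In Case 1, $L$ is arbitrary, and $I+T$ is bijective for $6L<1$ by the contraction principle. In view of Lemma 3.2, it remains to exclude, in both cases, a sequence $\{x_m\}$ as in Lemma 3.3. All indices below are large.

*Case 1.* Here $\eta_n=0$. By (3.9), $D_m$ decreases to $0$ and $D_{m-1}\ge(1+c\psi_m)D_m$. Thus $0\le D_m\le Ce^{-c\hat\phi_m}$. Summing (3.9), we obtain
$$\int_{\hat\phi_m}^\infty\alpha_{k(\phi)-1}\,g_{k(\phi)}\,d\phi\le Ce^{-c\hat\phi_m}.$$
Given $k$, choose $m$ with $\phi_{k-1}-1\le\hat\phi_m\le\phi_{k-1}$. Keeping only the integral over $(\phi_{k-1},\phi_k]$ gives
$$\alpha_{k-1}g_k^2\le C\exp(-ck^{1/3})$$
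for all large $k$. This contradicts the hypothesis of Case 1.

*Case 2.* We proceed in four steps.

*Step 1: the proximal sequence follows consecutive points $u_n$.* Put $h_m=\hat\phi_m^{-9/2}\asymp n(m)^{-3/2}$. By (3.9), there are $c_1,C_1>0$ with
$$D_m+c_1\psi_m(|D_m|-C_1h_m)\le D_{m-1}.\tag{3.10}$$
Also $c_1\psi_m\le1$ and $h_m\le h_{m-1}\le(1+c_1\psi_m/2)h_m$. For any $C_2\ge2C_1$, (3.10) shows that $D_{m-1}\le C_2h_{m-1}$ implies $D_m\le C_2h_m$. So $D_m\le Ch_m$.

The left side of (3.10) is nondecreasing in $D_m$, and it equals $D_m$ at $D_m=-C_1h_m$. Hence $D_{m-1}<-C_1h_{m-1}$ would imply $D_m<-C_1h_m$, and then $D_m\le D_{m-1}$. By induction, this would contradict $D_m\to0$. Therefore $|D_m|\le Ch_m$.

Returning to (3.9), we get $\psi_m\varepsilon_m\le Ch_m$, so
$$\varepsilon_m=O(n(m)^{-5/6})=o(g_{n(m)}).$$
By (3.4), (3.7) and (3.8), $\phi_{n(m)}-\phi_{n(m-1)}=(1+o(1))g_{n(m)}$. Since $\alpha_k\to0$, we also have $\phi_k-\phi_{k-1}=(1+o(1))g_k$. It follows that $n(m)=n(m-1)+1$. We renumber the tail of $\{x_m\}$ so that $n(m)=m$.

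*Step 2: the error contracts outside $\mathcal N$.* Put $w_n=x_n-u_n$ and $\delta_n=\lambda_n-g_n=L\chi_n(\varepsilon_n)$. Subtracting the two recursions gives
$$w_{n-1}-\alpha_{n-1}d_{n-1}=(I+\lambda_nA)w_n+\delta_nAu_n.\tag{3.11}$$
Here $\varepsilon_n\le\|(I+\lambda_nA)w_n\|\le2\varepsilon_n$ and $1\le\|Au_n\|\le4$. If $n\notin\mathcal N$, then $\delta_n=L\varepsilon_n$, and therefore
$$\Lambda\varepsilon_n\le\varepsilon_{n-1}+\beta_{n-1}.\tag{3.12}$$
Fix a large $\nu\in\mathcal N$. No other element of $\mathcal N$ lies in $(\nu/3,3\nu)$. Iterating (3.12) $j=\lceil(\nu-1)/2\rceil$ times and using (3.5), we obtain
$$\varepsilon_{\nu-1}\le\Lambda^{-j}+\sum_{k=1}^j\Lambda^{-k}\beta_{\nu-1-k}\le\big(5^{-j}+\tfrac14\big)\beta_{\nu-1}\le\tfrac13\beta_{\nu-1}.\tag{3.13}$$

*Step 3: the error jumps at $\nu$.* Suppose that $\varepsilon_\nu\le\eta_\nu$, so that $\delta_\nu=-L\varepsilon_\nu$. Take the inner product of (3.11), for $n=\nu$, with $Au_\nu/\|Au_\nu\|$. By Lemma 3.1(a), the angle between this vector and $-d_{\nu-1}$ tends to $0$. So the left side is at least $\beta_{\nu-1}/2-\beta_{\nu-1}/3>0$. The right side is at most $(2-L)\varepsilon_\nu\le0$, a contradiction.

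Put $\xi=\exp(-(\nu-1)^{1/4})$, so that $\beta_k\le\alpha_k\le\xi$ for $k\ge\nu-1$. By (3.11) and (3.13), $4|\delta_\nu|\ge\varepsilon_\nu-2\xi$. Thus
$$\varepsilon_\nu>\nu^{-3/2},\qquad|\delta_\nu|\ge\varepsilon_\nu/5.\tag{3.14}$$

*Step 4: the jump loses too much modulus.* By (3.12),
$$\varepsilon_{\nu+k}\le\Lambda^{-k}\varepsilon_\nu+\xi,\qquad0\le k\le\nu.\tag{3.15}$$
Together with (3.13), this shows that $\varepsilon_{\nu-1}$ and $\varepsilon_{2\nu}$ are $O(\xi)$. Let
$$f(\lambda)=\tfrac12\log(1+\lambda^2)-g_\nu\arctan\lambda.$$
For $\nu\le n\le2\nu$, (3.8) and (3.3) give
$$\hat r_{n-1}-\hat r_n-g_\nu(\hat\phi_n-\hat\phi_{n-1})=f(\lambda_n),$$
$$r_{n-1}-r_n-g_\nu(\phi_n-\phi_{n-1})=f(g_n)+O(\xi).$$
Subtracting, summing, and using (3.7) at the two ends, we find
$$\sum_{n=\nu}^{2\nu}\big(f(\lambda_n)-f(g_n)\big)=O(\nu\xi).$$
Now $f'(\lambda)=(\lambda-g_\nu)/(1+\lambda^2)$, and $f''\ge1/2$ on a fixed neighbourhood of $0$. Hence
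$$f(\lambda_n)-f(g_n)\ge\delta_n^2/4-|g_n-g_\nu|\,|\delta_n|.$$
Since $|g_{\nu+k}-g_\nu|\le k\nu^{-5/3}$ and $|\delta_n|\le L\varepsilon_n$, (3.14) and (3.15) yield
$$\varepsilon_\nu^2\le C\nu^{-5/3}\varepsilon_\nu+C\nu\xi,$$
with $C$ independent of $\nu$. For large $\nu\in\mathcal N$ this contradicts $\varepsilon_\nu>\nu^{-3/2}$. This completes the proof.

Combining the two theorems, we obtain the exact criterion.

THEOREM 3.3. *Fix $\rho$ and $\{\alpha_n\}$. Let $\mathcal T$ be the class of Lipschitz pseudomonotone mappings $T:H\to H$, on arbitrary real Hilbert spaces, which have a zero and whose proximal sequences all converge strongly. The following are equivalent:*

(i) *$\alpha_n^{1/n}\to0$;*

(ii) *for every $T\in\mathcal T$, every inertial sequence converges strongly;*

(iii) *for every $T\in\mathcal T$, every inertial sequence with $\sum\|u_{n+1}-u_n\|^2<\infty$ converges weakly.*

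*Proof.* Theorem 3.1 shows that (i) implies (ii), which clearly implies (iii). Theorem 3.2 shows that (iii) implies (i). This completes the proof.

## 4. Monotone problems and results

In this section, we determine how far inertia can move the limit when $M$ is monotone. We write $x(t)$ for the piecewise affine interpolation of a proximal sequence, with $x(m)=x_m$. The weights $\kappa_n$ below are taken from Attouch and Cabot [3]. Comparing implicit schemes on different time grids is a classical device, see Kobayashi [9].

THEOREM 4.1. *Let $M$ be monotone with $S\ne\emptyset$, and let $\alpha\le1/4$. Let $\{u_n\}$ be an inertial sequence and $\{x_n\}$ a proximal sequence with $x_0=u_0$. There are times $t_n\ge n$, depending only on $\{\alpha_n\}$, such that*
$$\sup_n\|u_n-x(t_n)\|\le7\sqrt\alpha\,\operatorname{dist}(u_0,S).$$
*Both sequences converge weakly, and the distance between their limits satisfies the same bound.*

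*Proof.* Fix $p\in S$ and put $R=\|u_0-p\|$ and $\kappa=\alpha/(1-\alpha)\le1/3$. Define
$$\kappa_n=\alpha_n+\alpha_n\alpha_{n+1}+\cdots\le\kappa,\quad h_n=1+\kappa_n,\quad t_n=h_1+\dots+h_n,\quad z_n=u_n+\kappa_nd_n.$$
Since $\kappa_{n-1}=\alpha_{n-1}h_n$, we have $z_n-z_{n-1}=-h_na_n$, where $a_n=\alpha_{n-1}d_{n-1}-d_n\in\rho M(u_n)$. Lemma 2.1 with $v=u_n-p$ gives
$$\|z_n-p\|^2-\|z_{n-1}-p\|^2\le\kappa_n^2\|d_n\|^2-\|d_n-\kappa_{n-1}d_{n-1}\|^2\le-\tfrac7{18}\|d_n\|^2+\tfrac19\|d_{n-1}\|^2.$$
As $d_0=0$, it follows that $\sum\|d_n\|^2\le4R^2$. Both sequences converge weakly by Theorem 2.1, applied to a maximal monotone extension of $M$.

Next, put $e_m=x_{m-1}-x_m\in\rho M(x_m)$. Lemma 2.1 likewise gives $\sum\|e_m\|^2\le R^2$. Let
$$E_m=\|e_m\|^2-\|e_{m+1}\|^2=\|e_m-e_{m+1}\|^2+2\langle e_m-e_{m+1},x_m-x_{m+1}\rangle.$$
Both terms on the right are nonnegative, and summation by parts gives $\sum mE_m\le R^2$. Since
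$$\langle e_m-e_{m+2},x_m-x_{m+2}\rangle=E_m+E_{m+1}+\langle e_m-e_{m+2},e_{m+1}-e_m\rangle,$$
we have
$$\langle e_j-e_k,x_j-x_k\rangle\le3(E_m+E_{m+1}),\qquad j,k\in\{m,m+1,m+2\}.\tag{4.1}$$

Fix $n\ge1$. Put $J=(t_{n-1},t_n]$ and $m=\lfloor t_{n-1}\rfloor+1\ge n$. For $t\in J$, the index $\lceil t\rceil$ lies in $\{m,m+1,m+2\}$, and it differs from $n$ on a set of measure at most $\kappa n$. Let $\bar x_n$ and $\bar e_n$ be the averages of $x_{\lceil t\rceil}$ and $e_{\lceil t\rceil}$ over $J$. Averaging $\langle a_n-e_{\lceil t\rceil},u_n-x_{\lceil t\rceil}\rangle\ge0$ and using (4.1), we get
$$\begin{aligned}-\langle a_n-\bar e_n,u_n-\bar x_n\rangle&\le\frac1{2h_n^2}\int_J\int_J\langle e_{\lceil t\rceil}-e_{\lceil t'\rceil},x_{\lceil t\rceil}-x_{\lceil t'\rceil}\rangle\,dt\,dt'\\&\le3\kappa m(E_m+E_{m+1}).\end{aligned}$$
Also $x(t_n)=\int_{t_n-1}^{t_n}x_{\lceil t\rceil}\,dt$, so $\|\bar x_n-x(t_n)\|\le2\kappa\|e_m\|$.

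Put $w_n=z_n-x(t_n)$. Then $w_0=0$ and $w_n-w_{n-1}=-h_n(a_n-\bar e_n)$. Lemma 2.1 with $v=u_n-\bar x_n$ gives
$$\|w_n\|^2-\|w_{n-1}\|^2\le8\kappa m(E_m+E_{m+1})+\kappa^2(\|d_n\|+2\|e_m\|)^2.$$
The index $m$ increases strictly with $n$, so summation yields $\|w_n\|^2\le16\kappa(1+\kappa)R^2$. Therefore
$$\|u_n-x(t_n)\|\le\big(4\sqrt{\kappa(1+\kappa)}+2\kappa\big)R\le7\sqrt\alpha\,R.$$
Now take the infimum over $p$. The bound passes to the weak limits by lower semicontinuity of the norm. This completes the proof.

Finally, we show that the square root is necessary, even in the finite dimensional setting of [8].

THEOREM 4.2. *For every sufficiently small $\alpha>0$ there are a Lipschitz monotone mapping $T:\mathbb R^3\to\mathbb R^3$ and a point $u_0$ with $\operatorname{dist}(u_0,S)=1$ which have the following property. If $\alpha_n=\alpha$ for $n\le1/\alpha$ and $\alpha_n\in[0,\alpha]$ afterwards, then the inertial and proximal sequences from $u_0$ have limits at distance at least $\sqrt\alpha/100$.*

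*Proof.* Again let $\rho=1$, and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put
$$\sigma=\frac{2\pi}{\lceil2\pi/\sqrt\alpha\,\rceil},\qquad\zeta=e^{\alpha+i\sigma}.$$
As $\alpha\to0$, we have $\sigma/\sqrt\alpha\to1$ and $\operatorname{Re}\zeta-1=\alpha/2+o(\alpha)$. Let $\delta(v)$ be the distance from $v\in\mathbb C$ to the union of the rays from $0$ with arguments in $\sigma\mathbb Z$. Define
$$f(v,y)=\max\{\delta(v)-y,0\},\qquad T(v,y)=\big((\zeta-1)v,\,-\alpha f(v,y)\big).$$

Let $\Delta$ denote differences between two points. Then $\Delta f\,(\Delta\delta-\Delta y)\ge(\Delta f)^2$, so
$$-\alpha\,\Delta f\,\Delta y\ge-\tfrac\alpha4(\Delta\delta)^2\ge-\tfrac\alpha4|\Delta v|^2.$$
Hence $T$ is monotone for small $\alpha$. It is Lipschitz, and $S=\{0\}\times[0,\infty)$. Let $u_0=(1,0)$. The proximal sequence is $(\zeta^{-n},0)$, which tends to $(0,0)$.

Write the inertial sequence as $(v_n,y_n)$. For $n\le1/\alpha$, the numbers $p_n=v_{n-1}/v_n-1$ satisfy $p_0=0$ and $1+p_{n+1}=\zeta/(1-\alpha p_n)$. By induction $|p_n|\le2\sigma$, and hence $p_n=i\sigma+O(\sigma^2)$ for $n\ge1$. Taking logarithms and summing gives
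$$v_n=\exp\big(-n\alpha-in\sigma-i(n-1)\alpha\sigma+O(\sigma^2)\big),\qquad1\le n\le1/\alpha,$$
with an absolute implied constant.

If $1/3\le n\alpha\le2/3$, then $|v_n|\ge1/2$ and $\arg v_n$ is at distance at least $\sigma/4$ from $\sigma\mathbb Z$. So $\delta(v_n)\ge\sigma/10$ for at least $1/(4\alpha)$ indices $n$.

The last coordinate satisfies
$$y_n-y_{n-1}=\alpha_{n-1}(y_{n-1}-y_{n-2})+\alpha f(v_n,y_n).$$
Thus it is nondecreasing, and it converges by Theorem 4.1. Either its limit exceeds $\sigma/20$, or it increases by at least $\alpha\sigma/20$ at each of those indices. In both cases $\lim y_n\ge\sigma/80\ge\sqrt\alpha/100$. This completes the proof.

REMARK 4.1. (i) Theorem 3.2 does not contradict Theorem 4.3 of [8], which is finite dimensional. It shows that, for pseudomonotone mappings with solvable auxiliary problems, finite dimensionality cannot be replaced by strong convergence of the proximal algorithm unless $\alpha_n^{1/n}\to0$.

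(ii) For $\alpha_n=(n+2)^{-2}$, the sequence in Theorem 3.2 is an orbit of a single-valued Lipschitz resolvent perturbed by summable errors. It does not converge weakly, although all exact orbits converge strongly. By [2, Proposition 9], this cannot happen for a maximal monotone operator. The mapping is not weakly sequentially continuous, since $Tu_n\to0$ while no weak cluster point of $\{u_n\}$ is a zero.

(iii) Theorem 3.1 is proved only for $K=H$. In Case 2 of Theorem 3.2 the Lipschitz constant is large, and we do not claim that the auxiliary problems have unique solutions. We do not know whether Theorem 3.3 remains true when uniqueness is required.

## REFERENCES

[1] F. ALVAREZ, H. ATTOUCH, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9**, (2001), 3–11.

[2] F. ALVAREZ, J. PEYPOUQUET, *Asymptotic almost-equivalence of abstract evolution systems*, arXiv:0904.2157.

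[3] H. ATTOUCH, A. CABOT, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184**, (2020), 243–287.

[4] H. H. BAUSCHKE, T. T. TUNG, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[5] R. I. BOŢ, E. R. CSETNEK AND P. T. VUONG, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, arXiv:1808.08084.

[6] J. M. M. BRITO, F. LARA AND J. YUAN, *Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm*, arXiv:2611.23997.

[7] O. GÜLER, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**, (1991), 403–419.

[8] K. R. KAZMI, A. KHALIQ AND A. RAOUF, *Iterative approximation of solution of generalized mixed set-valued variational inequality problem*, Math. Inequal. Appl., **10**, (3) (2007), 677–691.

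[9] Y. KOBAYASHI, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan, **27**, (1975), 640–665.

[10] E. J. McSHANE, *Extension of range of functions*, Bull. Amer. Math. Soc., **40**, (1934), 837–842.

[11] R. T. ROCKAFELLAR, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14**, (1976), 877–898.

[12] N. N. TAM, J. C. YAO AND N. D. YEN, *Solution methods for pseudomonotone variational inequalities*, J. Optim. Theory Appl., **138**, (2008), 253–273.
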